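# Optimal lower bounds for the number of false marginal null hypotheses under arbitrary dependence

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Permutation bounds for the number of false null hypotheses treat a set of variables as null only if its joint distribution is the same in all classes. We study the smaller number of variables whose own distribution changes, which permutation bounds can overestimate with probability tending to one. We construct a lower bound for this number that is valid in finite samples for all distributions. For randomly located sparse shifts it attains, under arbitrary unknown dependence, the whole interior of the region attainable for independent Gaussian statistics. This requires only bounded kurtosis and $n/\log m\to\infty$, where $n$ is the sample size and $m$ the number of tests. The condition on $n$ is shown to be necessary. For very faint effects we find a sharp detection boundary that has no counterpart for joint null hypotheses.

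*Some key words:* Arbitrary dependence; Marginal null hypothesis; Multiple testing; Number of false null hypotheses; U-statistic.

## 1 INTRODUCTION

When many variables are compared between two classes, it may be possible to say how many of them differ even though few can be identified. A lower confidence bound $\hat m_1$ for the number $m_1$ of false null hypotheses should satisfy

$$\mathrm{pr}(\hat m_1\le m_1)\ge 1-\alpha \tag{1.1}$$

whatever the dependence between the $m$ variables, and it should be close to $m_1$.

Meinshausen & Bühlmann (2005) achieved (1.1) by permuting class labels. Their solution leaves two questions open. The first concerns what is counted. Their true null hypotheses form a largest set of variables whose *joint* distribution does not depend on the class. In a gene expression study, a change in co-expression therefore raises their count even if no gene is differentially expressed. The second concerns power, which they established for weak dependence and a nonvanishing proportion of false null hypotheses. Can the variables whose own distribution changes be counted, when they are sparse and the dependence is unrestricted, as well as under independence?

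For randomly located effects we show that this is possible if and only if the sample size $n$ satisfies $n/\log m\to\infty$. The comparison is with the best of all procedures for independent Gaussian statistics with known variances. If $n=o(\log m)$, the regime in which Meinshausen & Bühlmann analysed power, we show that their joint definition cannot be dispensed with.

Later permutation bounds also rely on a joint invariance (Meinshausen, 2006; Hemerik et al., 2019; Blanchard et al., 2020), an assumption debated by Huang et al. (2006) and Westfall & Troendle (2008). It can be avoided asymptotically in fixed dimension (Chung & Romano, 2016) and for maxima (Chernozhukov et al., 2013).

To describe what is known about power, suppose that $m^{1-\beta}$ standardised statistics have means of at least $(2r\log m)^{1/2}$. Under independence, the bound of Meinshausen & Rice (2006) is consistent for $r>\max(0,2\beta-1)$, and Cai et al. (2007) go further when the nonzero means are equal. For Gaussian statistics with known correlations, the bound of Jeng (2023) needs $r>\beta$ if the mean absolute correlation does not decay. Bai & Jeng (2025) improve on this by removing factors, under conditions on the loadings and the remaining correlations. Hall & Jin (2010) showed that a known, decaying correlation helps in detecting randomly located signals. We know of no earlier bound that retains the performance under independence for every dependence structure, even for Gaussian data with known covariance.

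## 2 METHODS

### 2.1 *Setting and notation*

For each class $y\in\{0,1\}$ we observe $X_{y,1},\dots,X_{y,n}$ from a distribution $P_y$ on $\mathbb R^m$. All $2n$ observations are independent, and their components are written $X_{y,i,k}$. Let $\mathcal N$ be the set of $k$ for which the $k$th marginals of $P_0$ and $P_1$ agree, and put $m_1=m-|\mathcal N|$. Let $m_1^{\rm J}\ge m_1$ be the least number of components whose deletion makes $P_0$ and $P_1$ equal.

A bound is *marginally valid* if (1.1) holds for all $P_0,P_1$. It is *jointly valid* if the same is true with $m_1^{\rm J}$ in place of $m_1$. We write $L=\log m$, and all limits are for $m\to\infty$.

### 2.2 *A simple example*

Let $R(\gamma)$ be the number of one-sided Wilcoxon $p$-values not exceeding $\gamma$, and let $V^\pi(\gamma)$ be this number after a random permutation $\pi$ of the labels. The bound $\hat m_1^{\rm perm}$ of Meinshausen & Bühlmann (2005) is the largest excess of $R$ over a quantile curve of $V^\pi$. The curve is the lowest one that $V^\pi$ crosses with conditional probability less than $\alpha$. This bound is jointly valid.

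Let $P_0$ be uniform on $[-1,1]^m$. Under $P_1$, with probability $1/(1+\theta)$ the components are independent with density $\{1+\theta\,\mathrm{sgn}(x)\}/2$ on $[-1,1]$, and otherwise the observation is uniform on $[-1,0]^m$. Every marginal is uniform on $[-1,1]$, so $m_1=0$.

**Theorem 1.** *Let $n\to\infty$ and $m/(n\log n)\to\infty$. For a suitable sequence of values $\theta$ in this example, $\mathrm{pr}(\hat m_1^{\rm perm}>m_1)\to1$.*

Equal class sizes thus give no protection. As in Bahadur & Savage (1956), the difficulty comes from observations that are too rare to be seen. Proofs of all theorems are in the Appendix.

### 2.3 *Weakly correlated residuals*

The proposed bound depends on constants $\eta\in(0,1/4)$, $\rho\in(0,1)$, $p\in\mathbb N$ and $B>0$, and on a polynomial $\varphi$ on $\mathbb R^2$ with $\varphi(0)=0$. Split each class into three subsamples, of sizes $n'=\lfloor\eta n\rfloor$, $n'$ and $N=n-2n'$. If the sample is too small for one of the steps below, the bound is zero.

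In the first subsample, form $\lfloor n'/2\rfloor$ differences of disjoint pairs within each class, and denote the pooled differences by $W_i$. Divide them into $\lceil(n'L)^{1/2}\rceil$ equal blocks, discarding any remainder. Let $\hat\sigma_k^2$ be the median of the block means of $W_{i,k}^2$, or 1 if this median vanishes. Write $[x]_B$ for $x$ truncated to $[-B,B]$. Let $\hat\Sigma$ be the matrix of empirical second moments of the $[W_{i,k}/\hat\sigma_k]_B$, rescaled to unit diagonal, or the identity if a diagonal entry vanishes.

**Lemma 1.** *Put $H=2^{\lfloor1/\rho^2\rfloor}$ and $g=p(1+\lfloor1/\rho^2\rfloor)$. From $\hat\Sigma$ one can compute a set $\mathcal K_0$ of at least $\{1-(1-1/H)^p\}m$ components, divided into at most $g$ groups, and vectors $v_k\in[-1,1]^m$ with supports $U_k$, for $k\in\mathcal K_0$, such that*

(i) *the $k$th entry of $v_k$ is 1, $|U_k|\le H$, and no component lies in more than $p$ of the sets $U_k$;*

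(ii) *$v_k^{\rm T}\hat\Sigma v_k\le1$, and $|v_k^{\rm T}\hat\Sigma v_l|\le\rho$ for distinct $k,l$ in the same group.*

*Proof.* Start with all components active and $v_k$ equal to the $k$th unit vector. Take a maximal collection of disjoint active pairs with $|v_k^{\rm T}\hat\Sigma v_l|>\rho$. The unpaired active components become inactive and form a group of $\mathcal K_0$. In each pair, make $l$ inactive and replace $v_k$ by $v_k-\rho\,\mathrm{sgn}(v_k^{\rm T}\hat\Sigma v_l)v_l$. This lowers $v_k^{\rm T}\hat\Sigma v_k$ by more than $\rho^2$. Repeat until nothing is active, which takes at most $1+\lfloor1/\rho^2\rfloor$ stages.

The supports of the selected vectors partition the starting set and have size at most $H$. At least a fraction $1/H$ has therefore been selected. Start afresh on the unselected components, making $p$ passes in all. ∎

Arguments of this variance-decrement type are familiar from correlation rounding; see Raghavendra & Tan (2012).

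### 2.4 *Unbiased polynomial scores*

Condition on the first subsample. For the remaining observations define

$$D_{i,k}=[(X_{1,i,k}-X_{0,i,k})/\hat\sigma_k]_B,\qquad Y_{i,k}=(v_k^{\rm T}D_i,\ \rho D_{i,k}),\qquad z_k=N^{1/2}E(Y_{i,k}).$$

If $k\in\mathcal N$, then $D_{i,k}$ is symmetric and has mean zero. This is the only property of the null hypotheses that we use. The second coordinate of $Y_{i,k}$ prevents a true null hypothesis from being counted merely because $U_k$ contains a false one.

From the second subsample, compute confidence intervals for the means and covariances of the at most $2m$ variables $D_{i,k}$ and $v_k^{\rm T}D_i$, which are bounded by $BH$. For the means, the empirical Bernstein inequality (Maurer & Pontil, 2009) gives half-widths

$$(2\hat VL_\alpha/n')^{1/2}+14BHL_\alpha/\{3(n'-1)\},\qquad L_\alpha=\log(32m^2/\alpha), \tag{2.2}$$

where $\hat V$ is the sample variance. For the sample covariances, Hoeffding's (1963) inequality for U-statistics gives half-widths $O\{(L/n)^{1/2}\}$. Each of the two families is allowed total error probability $\alpha/(4m)$.

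Let $\mathcal D$ be the set of $k$ whose interval for $E(D_{i,k})$ excludes zero. Let $\mathcal K$ consist of those $k\in\mathcal K_0$ for which $U_k\cap\mathcal D$ is empty and the confidence rectangle for $z_k$ lies in

$$\mathcal Z=\{z\in\mathbb R^2:|z|\le20(L/\eta)^{1/2}\}.$$

Let $u$ be the largest operator norm of $\mathrm{cov}(Y_{i,k},Y_{i,k})$, for $k\in\mathcal K$, that is compatible with the intervals. Define $w$ likewise from $\mathrm{cov}(Y_{i,k},Y_{i,l})$, for distinct $k,l\in\mathcal K$ in the same group. Empty maxima are zero.

From the third subsample, estimate $\varphi(z_k)$ without bias by

$$T_k=\sum_{j=1}^{\deg\varphi}\frac{N^{j/2}}{j!\binom Nj}\sum_{i_1<\dots<i_j}\big\langle\nabla^j\varphi(0),\,Y_{i_1,k}\otimes\dots\otimes Y_{i_j,k}\big\rangle, \tag{2.3}$$

where $\nabla^j\varphi$ is the tensor of $j$th derivatives. The statistic $T=|\mathcal D|+\sum_{k\in\mathcal K}T_k$ takes the place of the number of rejections.

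We shall choose $\varphi$ to have no terms of degree below a small multiple of $L$. A covariance $\rho$ between null variables then enters only through powers of $\rho$ with exponent of order $L$, so that a small constant $\rho$ is as good as independence. The action of correlation on low-order Hermite terms was studied by Efron (2007) and Sun & Stephens (2018). Unbiased estimation of polynomials was used by Cai & Low (2011) and, through U-statistics, by He et al. (2021).

### 2.5 *Confidence interval*

With $\|\cdot\|$ the Euclidean norm of a tensor, put

$$\psi(z,u)^2=\sum_{j=1}^{\deg\varphi}c_j\|\nabla^j\varphi(z)\|^2\frac{u^j}{j!},\qquad c_j=\frac{N^j}{N(N-1)\cdots(N-j+1)}.$$

Let $\mathcal Z_0=\{0\}$, let $\mathcal Z_1$ be the part of $\mathcal Z$ with second coordinate zero, and let $\mathcal Z_2=\mathcal Z$. Define

$$S_a(x)=(gx)^{1/2}\sup_{\mathcal Z_a}\psi(\cdot,u)+x\sup_{\mathcal Z_a}\psi(\cdot,w),\qquad S(x)=S_0(m)+S_1(px)+S_2(x).$$

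The bounding function and the proposed bound are

$$G_\alpha(x)=x\max\Big(1,\sup_{\mathcal Z}\varphi\Big)+px\sup_{\mathcal Z_1}\varphi+(2/\alpha)^{1/2}S(x),\qquad \hat m_1=\inf\{x\ge0:G_\alpha(x)\ge T\}. \tag{2.4}$$

**Theorem 2.** *For every choice of the constants and of $\varphi$, and for all $m$, $n$, $P_0$ and $P_1$, the bound (2.4) satisfies $\mathrm{pr}(\hat m_1\le m_1)\ge1-\alpha$.*

### 2.6 *Asymptotic power*

Power is studied in a shift model.

*Assumption 1.* We have $X_{y,i}=\xi_{y,i}+(y-1/2)\theta$ with $\theta\in\mathbb R^m$. For each $k$, the variables $\xi_{0,i,k}$ and $\xi_{1,i,k}$ have the same distribution, with variance $\sigma_k^2/2>0$ and kurtosis at most a constant $C_0$.

*Assumption 2.* We have $\theta_k=n^{-1/2}\sigma_k\zeta_{\pi(k)}$, where $\zeta\in\mathbb R^m$ is fixed and $\pi$ is a uniform random permutation of the components, independent of the noise.

Nothing is assumed about the dependence between components, which may differ between the classes. Some restriction like Assumption 2 is unavoidable. If the false null hypotheses fill one of $m^\beta$ independent Gaussian blocks of identical copies, the task is to detect a single mean among $m^\beta$, which is impossible for $r<\beta$.

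Put $M=m^{1-\beta}$ and let $m_1(r)$ be the number of $k$ with $|\zeta_k|\ge(2rL)^{1/2}$. A bound is *tight at* $(\beta,r)\in(0,1)\times(0,\infty)$ if, for every $\epsilon>0$,

$$\mathrm{pr}\{\hat m_1\ge m_1(r)-\epsilon M\}\to1\quad\text{uniformly over }\zeta\text{ with }m_1\le M. \tag{2.5}$$

The benchmark is the ideal experiment, in which one observes a draw from $N_m(\zeta,I)$. Let $\mathcal R$ be the set of points at which some bound in that experiment, possibly randomised, is tight and satisfies (1.1) for all $\zeta$. Then

$$\{(\beta,r):r>\max(0,2\beta-1)\}\subset\mathcal R. \tag{2.6}$$

To see this, apply Chebyshev's inequality to $R(\gamma)-m\gamma-(m\gamma/\alpha)^{1/2}$, with two-sided Gaussian $p$-values, $\gamma=m^{-q}$ and $\max(0,2\beta-1)<q<r$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $n/\log m\to\infty$.*

(a) *There is a single marginally valid bound, a supremum of bounds of the form (2.4), that is tight at every interior point of $\mathcal R$. The convergence in (2.5) is uniform over all noise distributions allowed by Assumption 1.*

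(b) *No jointly valid bound is tight at a point outside $\mathcal R$, even if the noise is independent standard Gaussian.*

Up to the boundary of $\mathcal R$, nothing is therefore lost through unknown dependence, unknown marginal distributions or the passage from joint to marginal hypotheses. In particular, the region of Meinshausen & Rice (2006) is attained under every dependence structure. The constants in the proof are large, and we make no claim about power at moderate sample sizes.

### 2.7 *The number of observations needed*

Consider the following *logistic example*. All noise variables are independent and standard logistic, and $\sigma$ is the common value of the $\sigma_k$. The shifts are independent, equal to a number $\theta>0$ with probability $\kappa=m^{-\beta}/2$ and to zero otherwise. This is a mixture of models satisfying Assumptions 1 and 2.

**Theorem 4.** *Let $n\le C\log m$, let $\beta\in(0,1)$, and take $\theta=\sigma(2rL/n)^{1/2}$ in the logistic example.*

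(a) *There is an $r>0$, depending only on $C$ and $\beta$, for which every marginally valid bound has $\limsup\mathrm{pr}(\hat m_1>0)\le\alpha$. If $n=o(\log m)$, this holds for every $r>0$.*

(b) *If $n\to\infty$ and $\beta<1/2$, then $\mathrm{pr}\{\hat m_1^{\rm perm}\ge(1-\epsilon)m_1\}\to1$ for all $r,\epsilon>0$.*

By (2.6), every point with $\beta<1/2$ is interior to $\mathcal R$. The conclusion of Theorem 3(a) thus holds if and only if $n/\log m\to\infty$. With fewer observations, permutations may recover almost the full count while no marginally valid method can show that even one marginal distribution has changed.

### 2.8 *Faint effects*

The two kinds of validity also separate when $n$ is much larger than $\log m$, provided that the effects are faint enough.

**Theorem 5.** *Let $\log\log m=o(\log n)$ and $\log n=o(\log m)$. In the logistic example take $\beta\in(0,1/2)$ and $\theta=n^{-a}$ with $a\ge1/2$.*

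(a) *If $a<1-\beta$, some marginally valid bound has $\mathrm{pr}(\hat m_1>0)\to1$.*

(b) *If $a>1-\beta$, every marginally valid bound has $\limsup\mathrm{pr}(\hat m_1>0)\le\alpha$.*

(c) *For every $a$, some jointly valid bound has $\mathrm{pr}(\hat m_1>0)\to1$.*

The critical standardised effect $n^{1/2}\theta$ is $n^{\beta-1/2}$. This is the usual boundary $m^{\beta-1/2}$ for dense Gaussian mixtures, with the number of tests replaced by the number of observations.

## APPENDIX

### *Proofs*

*Proof of Theorem 1.* The $p$-values take at most $n^2+1$ values. By Bonferroni's inequality,

$$\hat m_1^{\rm perm}\ge R(\gamma)-Q(\gamma), \tag{A1}$$

where $Q(\gamma)$ is the conditional $\{1-\alpha/(3n^2)\}$-quantile of $V^\pi(\gamma)$.

Choose $\theta=o(1/n)$ with $mn\theta^2/\log n\to\infty$. With probability tending to one, the second mixture component of $P_1$ is not sampled, so we may replace $P_1$ by the first. The $m$ components are then independent, each with likelihood ratio $\prod_i\{1+\theta\,\mathrm{sgn}(x_i)\}$ against the null, the product being over class 1. This ratio differs from $1+\theta\sum_i\mathrm{sgn}(x_i)$ by $O(n\theta^2)$ in $L^2$.

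Let $\gamma$ be the null probability of the event $\mathcal W$ that the Mann–Whitney statistic exceeds $n^2/2$. By symmetry, the null expectation of $\mathrm{sgn}(x_i)1_{\mathcal W}$ equals some $a_n$ if observation $i$ is labelled 1, and $-a_n$ otherwise. The Mann–Whitney statistic and the sum of signs in class 1 are jointly asymptotically normal with positive correlation. By uniform integrability, $n^{1/2}a_n$ has a positive limit.

If $\pi$ gives label 1 to $O_\pi$ members of class 1, the rejection probability of each test is

$$e(\pi)=\gamma+\theta a_n(2O_\pi-n)+O(n\theta^2).$$

We have $\mathrm{pr}(O_\pi>3n/4)\le e^{-n/8}$. Outside this event, $e(\pi)\le e(\mathrm{id})-c\theta n^{1/2}$ for some $c>0$. By Hoeffding's inequality,

$$\mathrm{pr}\{V^\pi(\gamma)>me(\mathrm{id})-cm\theta n^{1/2}+(2m\log n)^{1/2}\}\le e^{-n/8}+n^{-4}.$$

By Markov's inequality, $Q(\gamma)$ is at most the same threshold with probability tending to one. Also $R(\gamma)=me(\mathrm{id})+O_p(m^{1/2})$. Since $m\theta n^{1/2}/(m\log n)^{1/2}\to\infty$, the claim follows from (A1). ∎

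*Proof of Theorem 2.* Condition on the first two subsamples and suppose that all intervals cover, an event of probability at least $1-\alpha/2$.

By polarisation, (2.3) is the unique symmetric function of $Y_{1,k},\dots,Y_{N,k}$ that is affine in each argument and equals $\varphi(N^{1/2}y)$ when all arguments equal $y$. Hence $T_k-\varphi(z_k)$ is given by (2.3) with $\nabla^j\varphi(z_k)$ in place of $\nabla^j\varphi(0)$ and with the $Y_{i,k}$ centred. Terms belonging to different index sets are uncorrelated, so

$$\mathrm{cov}(T_k,T_l)=\sum_{j\ge1}\frac{c_j}{j!}\big\langle\nabla^j\varphi(z_k),\,C_{kl}^{\otimes j}\,\nabla^j\varphi(z_l)\big\rangle,\qquad C_{kl}=\mathrm{cov}(Y_{i,k},Y_{i,l}).$$

Thus $\mathrm{var}(T_k)\le\psi(z_k,u)^2$, and $|\mathrm{cov}(T_k,T_l)|\le\psi(z_k,w)\psi(z_l,w)$ for distinct members of a group. Adding standard deviations over the groups, we see that a sum of at most $x$ scores with $z_k\in\mathcal Z_a$ has standard deviation at most $S_a(x)$.

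We have $\mathcal D\subset\mathcal N^c$, and $\mathcal K$ is disjoint from $\mathcal D$. Split $\mathcal K$ into three parts. At most $m$ members have $U_k\subset\mathcal N$, and for them $z_k=0$. At most $pm_1$ other members lie in $\mathcal N$, by Lemma 1(i), and for them $z_k\in\mathcal Z_1$. At most $m_1-|\mathcal D|$ members lie outside $\mathcal N$. Therefore

$$E(T)\le m_1\max\Big(1,\sup_{\mathcal Z}\varphi\Big)+pm_1\sup_{\mathcal Z_1}\varphi,\qquad \mathrm{var}(T)\le S(m_1)^2. \tag{A2}$$

Chebyshev's inequality gives $T\le G_\alpha(m_1)$, and so $\hat m_1\le m_1$, with conditional probability at least $1-\alpha/2$. ∎

The next lemma replaces an arbitrary bound in the ideal experiment by an additive statistic. It adapts the duality argument of Juditsky & Nemirovski (2009) and Polyanskiy & Wu (2019). Below, $Z$ is standard normal, in one or two dimensions as appropriate.

**Lemma A1.** *Let $(\beta_0,r_0)\in\mathcal R$, $A=(2r_0L)^{1/2}$ and $\epsilon\in(0,1)$. There are a constant $C$ and, for large $m$, a bounded function $h$ with $Eh(Z)=0$ such that, for all $x$,*

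$$1\{|x|\ge A\}-\epsilon\le Eh(x+Z)\le1+\epsilon,\qquad Eh(Z)^2\le Cm^{1-2\beta_0},\qquad Eh(x+Z)^2\le Cm^{1-\beta_0}.$$

*Proof.* Put $\kappa_0=m^{-\beta_0}/2$. Consider finitely supported distributions $\mu,\mu'$ with mass at most $\kappa_0$ off zero. Let $f,f'$ be the densities of their convolutions with $N(0,1)$, and put $d(\mu,\mu')=\mu(|x|\ge A)-\mu'(x\ne0)$.

Suppose that $d(\mu,\mu')\ge\epsilon\kappa_0$, and draw the $m$ means independently from $\mu$ or from $\mu'$. Reject $\mu'$ when the ideal bound exceeds $m\mu'(x\ne0)+\epsilon\kappa_0m/2$. By (1.1), (2.5) and binomial concentration, this test has level $\alpha+o(1)$ and power $1-o(1)$, uniformly in such pairs. The squared Hellinger distance between $f$ and $f'$ is therefore at least $c/m$ for some $c>0$. The same holds for the larger quantity $\int(f-f')^2/(f+f')$.

Put $b=2\kappa_0m/c$ and

$$\Phi(h;\mu,\mu')=d(\mu,\mu')-\int h(f-f')+\frac1{2b}\int h^2(f+f').$$

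For the pairs just considered, $h=b(f-f')/(f+f')$ gives $\Phi\le0$. For all other pairs, $h=0$ gives $\Phi\le\epsilon\kappa_0$.

The convex set $\{|h|\le b\}$ is weakly compact in Gaussian $L^2$. On it $\Phi$ is convex and norm-continuous, hence weakly lower semicontinuous. Moreover $\Phi$ is affine in $(\mu,\mu')$. Under these conditions the minimum over $h$ and the supremum over pairs can be interchanged (Fan, 1953). One function $h$ thus gives $\Phi\le\epsilon\kappa_0$ for all pairs.

Let $\mu_x=(1-\kappa_0)\delta_0+\kappa_0\delta_x$. The pairs $(\mu_x,\delta_0)$ and $(\delta_0,\mu_x)$ give the stated bounds for $Eh(x+Z)-Eh(Z)$. The pair $(\mu_x,\mu_x)$ gives

$$(1-\kappa_0)Eh(Z)^2+\kappa_0Eh(x+Z)^2\le2\kappa_0b.$$

Subtracting $Eh(Z)$ from $h$ completes the proof. ∎

For an entire function $F$ on $\mathbb R^2$ define $\|F\|_{z,t}^2=\sum_{j\ge0}\|\nabla^jF(z)\|^2t^j/j!$. If $F(z)=EF^*(z+t^{1/2}Z)$ with $F^*$ bounded, Parseval's identity for Hermite polynomials gives

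$$\|F\|_{z,t}^2=EF^*(z+t^{1/2}Z)^2. \tag{A3}$$

**Lemma A2.** *Fix $c,K>0$ and $0<t<s$. Let $\|F\|_{0,s}\le m^{-c}$, and let $\varphi$ be the sum of the Taylor terms of $F$ at zero with degrees in $[\delta L,L/\delta]$. For some $\delta\in(0,1)$ depending only on $c,K,t,s$, we have $\|F-\varphi\|_{z,t}\to0$ uniformly over $|z|\le KL^{1/2}$.*

*Proof.* The term $F_j$ of degree $j$ satisfies $\|\nabla^{j-l}F_j(z)\|\le\|\nabla^jF(0)\|\,|z|^l/l!$. For any $b>0$ we have $|z|^{2l}/l!\le b^le^{|z|^2/b}$. Hence

$$\|F_j\|_{z,t}^2\le\frac{\|\nabla^jF(0)\|^2}{j!}\sum_{l=0}^j\binom jl t^{j-l}\frac{|z|^{2l}}{l!}\le m^{-2c+K^2/b}\Big(\frac{t+b}s\Big)^j.$$

For $j<\delta L$ take $b=K^2/c$, so that each bound is at most $m^{-c/2}$ if $\delta$ is small. For $j>L/\delta$ take $b=(s-t)/2$. The square roots of the bounds then form a geometric series whose sum tends to zero if $\delta$ is small. The triangle inequality gives the claim. ∎

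*Proof of Theorem 3.* For (b), with standard Gaussian noise the difference of the class means is sufficient for $\theta$, and $m_1^{\rm J}=m_1$. The data can therefore be simulated from a randomly permuted draw from $N_m(\zeta,I)$. A jointly valid bound that is tight at $(\beta,r)$ thus shows that $(\beta,r)\in\mathcal R$.

For (a), first fix an interior point $(\beta,r)$, a number $\epsilon\in(0,1)$ and a level $\alpha'$. We construct a bound (2.4) at level $\alpha'$ such that, uniformly,

$$\mathrm{pr}\{\hat m_1\ge m_1(r)-7\epsilon M\}\ge1-2\epsilon-o(1). \tag{A4}$$

*Step 1: the polynomial.* There is a point $(\beta_0,r_0)\in\mathcal R$ with $\beta_0>\max(\beta,1/2)$ and $r_0<r$; for $\beta<1/2$ use (2.6). Choose $r_1\in(r_0,r)$, then $\eta$ with $(1-2\eta)r>r_1$, and $\lambda>0$ with $\beta_1=\beta_0-\lambda>\max(\beta,1/2)$. Put $s=1+\lambda$. With $h$ and $A$ from Lemma A1, define for $z=(x,x')$

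$$F(z)=Eh(x+s^{1/2}Z)\ \mathrm{pr}(|x'+s^{1/2}Z|>\rho A).$$

Then $-\epsilon\le F\le1+\epsilon$. For fixed $\rho$, we have $F=o(1)$ uniformly on $x'=0$, and $F(x,\rho x)\ge1-\epsilon-o(1)$ uniformly for $|x|\ge(2r_1L)^{1/2}$.

The function $e^{x^2/2}Eh(x+Z)^2$ is a Laplace transform and so is log-convex. Interpolation between $0$ and $x/(2\lambda)$ gives $Eh(x+Z)^2\le Cm^{1-2\beta_1}e^{x^2/(4\lambda)}$. Average over $x\sim N(0,\lambda)$. Together with (A3) and Lemma A1, this yields

$$\|F\|_{0,s}^2\le2Cm^{1-2\beta_1},\qquad\|F\|_{z,s}^2\le Cm^{1-\beta_0},\qquad\|F\|_{z,\lambda}^2\le4\,\mathrm{pr}(|x'+s^{1/2}Z|>\rho A). \tag{A5}$$

Take $\varphi$ from Lemma A2, with $0<c<\beta_1-1/2$, $t=1+\lambda/2$ and $K=20\eta^{-1/2}$. Then $\|F-\varphi\|_{z,t}\to0$ uniformly on $\mathcal Z$, and in particular $\varphi-F\to0$ there. The number $\delta$ does not depend on $\rho$.

Now choose $\rho$ so small that

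$$4\rho<\lambda,\qquad(4\rho)^\delta\le e^{-2},\qquad5(\rho/\lambda)^{1/2}\le\epsilon^2(\alpha')^{1/2}.$$

Next choose $p$ with $(1-1/H)^p\le\epsilon^2/2$. The constant $B$ is chosen last.

*Step 2: the covariances.* Let $\Sigma$ be the correlation matrix of $\xi_{1,i}-\xi_{0,i}$. It equals the average over the two classes of the covariance matrices of the $W_{i,k}/\sigma_k$.

The blocks defining $\hat\sigma_k$ have size tending to infinity, and their number is of larger order than $L$. Chebyshev's inequality within blocks and Hoeffding's inequality across blocks give $\max_k|\hat\sigma_k/\sigma_k-1|=o_p(1)$. By the kurtosis bound, truncation changes a standardised difference by $O(1/B)$ in $L^2$. Replacing $\sigma_k$ by $\hat\sigma_k$ changes the truncated variables uniformly by $o_p(1)$. Hoeffding's inequality now shows that all entries of $\hat\Sigma-\Sigma$ are $O(1/B)+o_p(1)$, with a constant depending only on $C_0$.

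We work from now on where these approximations hold and all intervals cover, an event of probability tending to one.

As a function of $\theta_k$, the mean $E(D_{i,k})$ is odd and nondecreasing. By Chebyshev's inequality its slope is at least $(1-3B^{-2})/\hat\sigma_k$ for $|\theta_k|\le\sigma_k$. Truncation does not increase variance, so $\mathrm{var}(D_{i,k})\le1+o(1)$. For any variable with variance at most $3/2$, the half-width (2.2) multiplied by $N^{1/2}$ is eventually at most $3(L/\eta)^{1/2}$. Hence

$$N^{1/2}|E(D_{i,k})|\le6(L/\eta)^{1/2}\qquad(k\notin\mathcal D). \tag{A6}$$

It follows that $\theta_k/\sigma_k=o(1)$ uniformly outside $\mathcal D$. Thus $\mathrm{cov}(D_{i,k},D_{i,l})=\hat\Sigma_{kl}+O(1/B)+o(1)$ for $k,l\notin\mathcal D$.

If these covariances were exactly $\hat\Sigma_{kl}$, Lemma 1 would show that $C_{kk}$ has trace at most $1+\rho^2$. It would also bound each entry of $C_{kl}$ by $\rho$ in absolute value, for distinct members of a group. When $U_k$ and $U_l$ avoid $\mathcal D$, the actual entries differ from these values by $O(H^2/B)+o(1)$. For large $B$ we obtain

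$$u\le1+2\rho^2<t,\qquad w\le3\rho.$$

*Step 3: the bounding function.* Since $\deg\varphi\le L/\delta=o(N)$, we have $c_j\le\{1+o(1)\}^j$ uniformly. As $\varphi$ has no terms of degree below $\delta L$, eventually

$$\psi(z,u)\le\|\varphi\|_{z,t},\qquad\psi(z,w)^2\le(4\rho/\lambda)\|\varphi\|_{z,\lambda}^2,\qquad\psi(0,w)^2\le(4\rho)^{\delta L}\|F\|_{0,s}^2\le m^{-2}.$$

Also $\|\varphi\|_{0,t}\le\|F\|_{0,s}$. By (A5) and Lemma A2,

$$S_0(m)=O(m^{1-\beta_1})=o(M),\qquad S_1(pM)=o(M),\qquad S_2(M)\le\{4(\rho/\lambda)^{1/2}+o(1)\}M.$$

For large $m$, therefore,

$$S(M)\le\epsilon^2(\alpha')^{1/2}M,\qquad G_{\alpha'}(x)\le x+3\epsilon M\quad(0\le x\le M). \tag{A7}$$

*Step 4: the statistic.* Call $k$ good if $|\zeta_{\pi(k)}|\ge(2rL)^{1/2}$, $k\in\mathcal K_0$ and $U_k\setminus\{k\}\subset\mathcal N$. Within-class differences do not involve $\theta$, so $\mathcal K_0$ and the $U_k$ are independent of $\pi$. Among the $m_1(r)$ large effects, the expected number that are not good is thus at most $M\{\epsilon^2/2+HM/(m-1)\}$. For large $m$, with probability at least $1-\epsilon$ there are at least $m_1(r)-\epsilon M$ good components.

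Let $k\notin\mathcal D$ be good. Then $U_k$ avoids $\mathcal D$, and $z_k=(x,\rho x)$ with $x=N^{1/2}E(D_{i,k})$. By (A6), both coordinates of every point in its confidence rectangle are at most $12(L/\eta)^{1/2}$ in absolute value. Hence $k\in\mathcal K$. The slope bound gives $|x|\ge(2r_1L)^{1/2}$ if $B$ is large, so $\varphi(z_k)\ge1-\epsilon-o(1)$.

Every other member of $\mathcal K\setminus\mathcal N$ has $\varphi(z_k)\ge-\epsilon-o(1)$. At most $pM$ members of $\mathcal K\cap\mathcal N$ have $z_k\ne0$, and for them $\varphi(z_k)=o(1)$. The conditional mean of $T$ is therefore at least $m_1(r)-2\epsilon M-o(M)$.

By (A2), (A7) and Chebyshev's inequality, $T\ge m_1(r)-4\epsilon M$ with conditional probability at least $1-\epsilon$. With (A7) this proves (A4).

*Step 5: a single bound.* The same constants give (A4) if $\beta$ is decreased or $r$ is increased. Enumerate the quadruples $(\beta,r,\epsilon,C_0)$ with rational entries and $(\beta,r)$ interior to $\mathcal R$. Construct the $i$th bound at level $2^{-i}\alpha$, setting it to zero for those $m$ at which Lemma A1 does not yet apply. The supremum of these bounds is marginally valid by Theorem 2. It is tight at every interior point by (A4). ∎

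The two remaining proofs share some notation. Index the observations by $i=1,\dots,2n$. Let $1+\ell_i$ be the ratio of the logistic density shifted by $\pm\theta/2$, according to the class of $i$, to the unshifted density. Then $\ell_i>-1$, $|\ell_i|\le\tau=e^\theta-1$, and $\ell_i$ has null mean zero. All densities and norms are relative to the null logistic law. In the logistic example the $m$ components of the data are independent, each with density

$$f^*=1+\kappa\sum_{I\ne\emptyset}\ell^I\ \ge\ 1/2,\qquad \ell^I=\prod_{i\in I}\ell_i(x_i).$$

The functions $\ell^I$ are orthogonal. In each lower bound we construct a random pair $(P_0,P_1)$, always with $m_1=0$, whose data are within total variation $o(1)$ of the logistic example. Marginal validity then gives $\mathrm{pr}(\hat m_1>0)\le\alpha+o(1)$.

*Proof of Theorem 4.* (a) We use linear forms over a finite field, a classical source of limited independence (Joffe, 1974). Let $q$ be the smallest power of 2 exceeding $e^\theta$. Let $d$ be the largest integer with $q^{2d}\le1/\kappa$. As $\theta=O(L^{1/2})$, we have $q^d=m^{\beta/2+o(1)}$.

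Independently for each $k$, with probability $\kappa(q^d-1)^2$ give component $k$ two independent labels $a_k,a_k'$, uniform on $\mathbb F_q^d\setminus\{0\}$. Otherwise leave it unlabelled.

Given the labels, generate observation $i$ as follows. Draw $t_i,t_i'$ independently and uniformly from $\mathbb F_q^d$. Then draw the components independently with densities $1+\chi_{ik}\ell_i$. Here $\chi_{ik}=0$ for unlabelled $k$. For labelled $k$, put $\chi_{ik}=1$ if $a_k\cdot t_i+a_k'\cdot t_i'=0$, and $\chi_{ik}=-1/(q-1)$ otherwise. The densities are nonnegative because $-1<\ell_i\le q-1$. For every labelling, $\chi_{ik}$ has mean zero over $(t_i,t_i')$. All marginals are therefore standard logistic, and $m_1=0$.

Now condition on the $t_i,t_i'$ and average over the labels. The components become independent with a common density $f$. Let $I$ be nonempty, and suppose that $(t_i)_{i\in I}$ and $(t_i')_{i\in I}$ are each linearly independent. Extend the formula for $\chi_{ik}$ to zero labels. The sum of $\prod_{i\in I}\chi_{ik}$ over either label, with the other fixed, is then zero. When both labels are zero the product is 1. By inclusion and exclusion, its sum over pairs of nonzero labels is 1. The coefficient of $\ell^I$ in $f$ is thus exactly $\kappa$.

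This holds simultaneously for all $1\le|I|\le J$, except on an event of probability at most

$$2q^{-d}\sum_{j\le J}\binom{2n}jq^j. \tag{A8}$$

First let $n\le c_0L$ and take $J=2n$. The sum in (A8) is at most $\exp\{2n(\theta+2)\}$. This is at most $m^{\beta/4}$ for all $r\le1$ if $c_0$ is small, and eventually for any fixed $r$ if $n=o(L)$. So $f=f^*$ with probability tending to one.

Next let $c_0L<n\le CL$. Then $\theta\le\sigma(2r/c_0)^{1/2}$, so $q=2$ for small $r$. Take $J=\lfloor c_1L\rfloor$, with $c_1$ so small that the sum in (A8), which is at most $(4en/J)^J$, does not exceed $m^{\beta/4}$. Outside the exceptional event,

$$\|f-f^*\|_2^2\le4^{n+1}\tau^{2c_1L}\le m^{-2}$$

if $r$ is small enough. Since $f^*\ge1/2$, the squared Hellinger distance is $o(1/m)$. The $m$-fold products are therefore within total variation $o(1)$.

(b) Condition on the shifts, and let $\gamma$ be the largest attainable level not exceeding $n^{-3}$. The shift $\theta$ is bounded away from zero. By Hoeffding's inequality for the Mann–Whitney statistic, each false null hypothesis is rejected at level $\gamma$ with probability tending to one. As $m^{1/2}=o_p(m_1)$, we get $R(\gamma)=(m-m_1)\gamma+m_1+o_p(m_1)$.

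The contribution of false null hypotheses to $V^\pi(\gamma)$ has conditional mean $m_1\gamma$. It exceeds $6n^2m_1\gamma/\alpha=o(m_1)$ with conditional probability at most $\alpha/(6n^2)$.

The contribution of true null hypotheses is binomial when the data are not conditioned on. It exceeds $(m-m_1)\gamma+n^2m^{1/2}$ with probability at most $n^{-4}$. By Markov's inequality, the corresponding conditional probability is below $\alpha/(6n^2)$ with probability tending to one. Since $n^2m^{1/2}=o_p(m_1)$, the claim follows from (A1). ∎

*Proof of Theorem 5.* If $j=L/\log n+O(1)$, the growth conditions imply that $n^j=m^{1+o(1)}$, while $j^j$, $L^j$ and the $j$th power of any positive constant are $m^{o(1)}$.

(a) It suffices to test $m_1=0$ at level $\alpha$, and to let $\hat m_1$ be the indicator of rejection. In this part put $D_{i,k}=\mathrm{sgn}(X_{1,i,k}-X_{0,i,k})$. Let $j$ be the least even integer not below $L/\log n$. For $j$-subsets $I$ of $\{1,\dots,n\}$ define

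$$T_I=\frac1m\sum_k\prod_{i\in I}D_{i,k},\qquad\nu_d=E(T_I^d),\qquad\hat\nu_d=\binom nj^{-1}\sum_IT_I^d.$$

If $m_1=0$, the $T_I$ are centred and uncorrelated, so $\mathrm{var}(\hat\nu_1)=\nu_2/\binom nj$. We need an upper confidence bound for $\nu_2$.

Let $d$ be even. For a tuple $\mathbf k$ of components put $\mu_{\mathbf k}=E(\prod_{k\in\mathbf k}D_{i,k})$, so that $\nu_d$ is the average of $|\mu_{\mathbf k}|^j$ over $d$-tuples. If $|I\cap I'|=l$, then $E(T_I^dT_{I'}^d)$ is the average of $(\mu_{\mathbf k}\mu_{\mathbf k'})^{j-l}\mu_{(\mathbf k,\mathbf k')}^l$. For $\nu_d>0$, Hölder's inequality bounds this by $\nu_d^2x^l$, where $x=(\nu_{2d}/\nu_d^2)^{1/j}$.

For random $I,I'$ the overlap $l$ is hypergeometric. Comparison with the binomial (Hoeffding, 1963) gives $E(\hat\nu_d^2)\le\nu_d^2\exp(j^2x/n)$.

Fix an integer $b\ge2$, and put $\alpha'=\alpha/b$ and $\Delta=\{8j^2/(\alpha'n)\}^{j/2}$. If $j^2x/n\le\alpha'/8$, Chebyshev's inequality gives $\mathrm{pr}(\nu_d>2\hat\nu_d)\le\alpha'$. Otherwise $\nu_d\le\Delta\nu_{2d}^{1/2}$, which also holds if $\nu_d=0$. Define

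$$\bar\nu_{2^b}=1,\qquad\bar\nu_d=\max(2\hat\nu_d,\ \Delta\bar\nu_{2d}^{1/2})\quad(d=2^{b-1},\dots,4,2).$$

Then $\mathrm{pr}(\nu_2>\bar\nu_2)\le(b-1)\alpha'$. The test that rejects when $\hat\nu_1>[\bar\nu_2/\{\alpha'\binom nj\}]^{1/2}$ therefore has level $\alpha$.

In the logistic example, a shifted component has $E(D_{i,k})=\mu$ of exact order $n^{-a}$. Each $T_I$ is an average of $m$ independent bounded variables with mean $\kappa\mu^j=m^{-\beta-a+o(1)}$. As $a\ge1/2$, we get $\hat\nu_d\le\hat\nu_2=O_p(1/m)$ for even $d$. Since $\Delta=m^{-1/2+o(1)}$, the critical value is at most $m^{-1+2^{-b}+o_p(1)}$.

The same overlap calculation gives $\mathrm{var}(\hat\nu_1)\le m^{-1}(\mu^2+j/n)^j=m^{-2+o(1)}$. The power therefore tends to one once $2^{-b}<1-\beta-a$.

(b) Put $J=\lceil L/\log n\rceil$ and $\Lambda=\lceil n^{2+\delta}\rceil$, where $0<\delta<a+\beta-1$. On $c\in\{-1,1\}^\Lambda$ define the signed density, relative to the uniform law,

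$$\omega(c)=1+\kappa\sum_{j=1}^J\tau^je_j(c),$$

where $e_j$ is the elementary symmetric polynomial. Let $\bar c$ be the mean of the entries of $c$, and put $t=4(L/\Lambda)^{1/2}=o(1/n)$.

For complex $v$ we have $|\prod_l(1+vc_l)|\le\exp(|v|\Lambda|\bar c|+|v|^2\Lambda/2)$. Cauchy's estimate on $|v|=(\Lambda L)^{-1/2}$ gives $|e_j(c)|\le e^5(\Lambda L)^{j/2}$ when $|\bar c|\le t$. On this set,

$$|\omega-1|\le m^{-\beta+\max(0,\,1-a+\delta/2)+o(1)}\to0.$$

By orthogonality, $\omega$ is bounded in $L^2$. The set $|\bar c|>t$ has uniform probability at most $2m^{-8}$. Restricting $\omega$ to $|\bar c|\le t$ and renormalising therefore gives a probability density within $O(m^{-4})$ of $\omega$ in $L^1$. Draw independent labels $c_k$, for $k=1,\dots,m$, from this density.

Given the labels, the components of observation $i$ are drawn independently with densities $1+\chi_{ik}\ell_i/\tau$, where the $\chi_{ik}$ are chosen as follows. With probability $1/(1+t)$, draw a type $l$ uniformly from $\{1,\dots,\Lambda\}$ and set $\chi_{ik}=c_{k,l}$ for all $k$. Otherwise set $\chi_{ik}=-\bar c_k/t$ for all $k$. For every labelling, $\chi_{ik}$ lies in $[-1,1]$ and has mean zero, so $m_1=0$.

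Since $nt\to0$ and $n^2/\Lambda\to0$, with probability tending to one all $2n$ observations have types and these are distinct. Given such types, the components are independent. Their common density $f$ is within $O(m^{-4})$ in $L^1$ of $f^\circ=1+\kappa\sum_{1\le|I|\le J}\ell^I$. Moreover,

$$\|f^\circ-f^*\|_2^2\le\kappa^2\sum_{j>J}(2n\tau^2)^j=m^{1-2\beta-2a+o(1)}=o(1/m).$$

Comparing both densities with the positive part of $f^\circ$ bounds their squared Hellinger distance by $2\|f-f^\circ\|_1+4\|f^\circ-f^*\|_2^2=o(1/m)$. This proves (b).

(c) Sum the components of each observation, and set $\hat m_1=1$ if every sum in class 1 exceeds every sum in class 0; otherwise set $\hat m_1=0$. If $P_0=P_1$, this event has probability at most $\binom{2n}n^{-1}$, which is eventually below $\alpha$. In the logistic example the sums are shifted by $m_1\theta=m^{1-\beta+o_p(1)}$, whereas the largest noise term is $O_p\{(mn)^{1/2}\}$. As $\beta<1/2$ and $n=m^{o(1)}$, the event has probability tending to one. ∎
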